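# Stochastic Pre-Decoder Processing Can Outperform Every Deterministic Symbolwise Function for a DMC with Mismatched Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete memoryless channel whose output passes through a pre-processing function before reaching a fixed mismatched decoder. Solel and Somekh-Baruch showed that their random coding bound for symbolwise pre-processing is maximized by a deterministic function, and left open whether the same holds for the capacity. We show that it does not. For an explicit channel and a two-valued metric, the capacity with deterministic symbolwise pre-processing is exactly $\log 7$, while randomizing a single output symbol achieves $\frac12\log(49+\frac18)$. A strict gap persists for all nearby channels. The example also shows that the mismatch capacity is not quasi-convex in the channel. On the other hand, we prove that stochastic symbolwise functions attain the Shannon capacity only if deterministic ones do. Finally, we characterize the metrics for which vectorwise pre-processing attains the Shannon capacity of every channel. These include almost all metrics.

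## I. Introduction

A receiver is often bound to a decoding metric that does not match the channel. The highest rate of reliable communication with such a receiver is the mismatch capacity. The basic lower bound on it is the LM rate [2]–[4], which can be improved by coding over blocks of symbols [5] and by superposition coding [6]. Upper bounds appear in [7]–[9].

Solel and Somekh-Baruch [1] considered a receiver that may pass each channel output through a possibly stochastic function before decoding. Their main achievability theorem is the LM rate maximized over this function, and they refine it by superposition coding. They prove that a deterministic function maximizes the LM rate, and leave open whether one always achieves the capacity. Randomizing the decision rule itself is a different problem, studied in [10].

In this paper we answer the open question in the negative. We construct a channel and a metric for which a stochastic function achieves a rate above both achievability bounds of [1], and above the rate of every code that uses a deterministic symbolwise function. The gap we prove is small, about $1.8\cdot10^{-3}$ bits per channel use. We also give a general limit on the benefit of randomization. For vectorwise pre-processing, where [1] proves a separation principle, we find the capacity for almost every metric.

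The construction draws on earlier algebraic ideas. Our converse is a rank bound in the manner of Haemers [11], based on the Kapranov rank of Develin, Santos and Sturmfels [12]. Triangular submatrices and ranks bound induced matchings in Kronecker powers in [13]. Alon [14] played two field characteristics against each other in zero-error communication. The Fano and non-Fano configurations serve that purpose in network coding [15] and in tropical linear algebra [12], and Bérczi et al. [16] showed that these two matroids have no tensor product. The new element here is a metric in which deleting any one output symbol removes the conflict between the characteristics, together with a code that exploits the conflict without knowing the random choices of the pre-processor.

## II. General Problem Formulation

Let $W$ be a discrete memoryless channel (DMC) from a finite set $\mathcal X$ to a finite set $\mathcal Y$, $|\mathcal Y|\ge2$, with Shannon capacity $C(W)$. Logarithms are natural. A metric $q:\mathcal X\times\mathcal Y\to\mathbb R$ extends to sequences by $q(\mathbf x,\mathbf z)=\sum_i q(x_i,z_i)$.

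A symbolwise pre-processing function is a channel $F=P_{Z|Y}$ from $\mathcal Y$ to $\mathcal Y$. The same $F$ is applied independently at every time instant, and $WF$ denotes the resulting DMC from $X$ to $Z$. Given a codebook $\mathcal C_n=\{\mathbf x_1,\dots,\mathbf x_{M_n}\}$, the decoder outputs
$$\widehat m_q(\mathbf z)=\arg\max_m q(\mathbf x_m,\mathbf z).$$
Ties count as errors, so the decision region of $m$ consists of the $\mathbf z$ for which $m$ is the unique maximizer. The average error probability is denoted $P_e(W,\mathcal C_n,q,F)$.

**Definition 1.** The capacity $C_q^{pre}(W)$ is the supremum of the rates $R$ for which there are codebooks with $M_n\ge e^{nR}$ and
$$\lim_{n\to\infty}\min_F P_e(W,\mathcal C_n,q,F)=0.$$
Restricting the minimum to deterministic functions $f:\mathcal Y\to\mathcal Y$ defines $C_q^{det}(W)$. Restricting it to the identity defines the mismatch capacity $C_q(W)$.

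For a DMC $V$ and an input distribution $P$, the LM rate has the dual form [4], [6, eq. (6)]
$$I_{LM}(P,V)=\sup_{s\ge0,\;r(\cdot)}\mathbb E\log\frac{e^{sq(X,Z)+r(X)}}{\sum_{x'}P(x')e^{sq(x',Z)+r(x')}},\tag{1}$$
where $(X,Z)\sim P\times V$. Every smaller rate is achievable over $V$ with a positive error exponent. The main achievability theorem of [1] states that
$$C_q^{pre}(W)\ge R^{pre}_{LM,q}(W)\triangleq\max_{P,F}I_{LM}(P,WF).$$
We write $R^{pre}_{SC,q}(W)$ for its superposition coding refinement, recalled in Section IV-C.

## III. The Relationship Between $C_q^{det}(W)$ and $C_q^{pre}(W)$

### A. An example

We define 14 output symbols, a set $\mathcal L$ of 15 *labels*, and a rule by which each output symbol *accepts* or *rejects* each label.

*Part A.* The labels are the seven nonzero vectors $u\in\mathbb F_2^3$. There is an output symbol $[v]$ for each nonzero $v\in\mathbb F_2^3$, and it accepts $u$ if and only if $u\cdot v=1$ in $\mathbb F_2$.

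*Part B.* The labels are $e_1,e_2,e_3,e_4,h_1,h_2,h_3$. The output symbols are $a_1,a_2,a_3,b_1,b_2,b_3,c$. Among these labels:

- $a_j$ accepts exactly $e_j$ and the two labels $h_i$ with $i\ne j$;
- $b_j$ accepts exactly $e_j,e_4,h_j$;
- $c$ accepts exactly $e_1,e_2,e_3,h_1$.

Part A is the Fano plane, and part B comes from the dual of the non-Fano matroid. A symbol of one part rejects all labels of the other part. The last label, $\star$, is accepted by exactly those symbols that accept $100$ or $h_1$.

Let $\mathcal Y$ be the set of output symbols, and let $\mathcal X=\mathcal L\times(\mathcal Y\setminus\{c\})$. Define
$$W_0\big(y\,|\,(\ell,y')\big)=\mathbb 1\{y=y'\},\qquad q\big((\ell,y'),z\big)=\begin{cases}0&\text{if }z\text{ accepts }\ell,\\-1&\text{otherwise.}\end{cases}\tag{2}$$
For $\lambda\in[0,1]$, let $F_\lambda$ replace $[111]$ by $c$ with probability $\lambda$ and leave all other symbols unchanged.

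The channel produces only 13 symbols. A deterministic function therefore presents at most 13 symbols to the decoder, whereas $F_{1/2}$ presents all 14.

### B. Main theorem

**Theorem 1.** *The channel and metric in (2) have the following properties.*

*(a) Every codebook and every deterministic $f$ satisfy $P_e(W_0,\mathcal C_n,q,f)\ge1-7^n/M_n$, and*
$$R^{pre}_{LM,q}(W_0)=R^{pre}_{SC,q}(W_0)=C_q^{det}(W_0)=\log7.$$

*(b) With stochastic pre-processing,*
$$C_q^{pre}(W_0)\ge C_q(W_0F_{1/2})\ge\tfrac12\log\big(49+\tfrac18\big)>\log7.$$

*(c) $C_q(W_0F_\lambda)$ equals $\log7$ for $\lambda\in\{0,1\}$ and exceeds $\log7$ for all $0<\lambda<1$. Thus the mismatch capacity is neither convex nor quasi-convex in the channel.*

*(d) There is a $\delta_0>0$ such that $C_q^{pre}(W)>C_q^{det}(W)$ whenever $W=(1-\delta)W_0+\delta W'$, where $0\le\delta\le\delta_0$ and $W'$ is any channel from $\mathcal X$ to $\mathcal Y$.*

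Part (d) includes channels whose transition probabilities are all positive. The lower bounds are derived in Section IV and the upper bounds in Sections V and VI. Appendix C combines them.

## IV. Achievable Rates and Error Exponents

### A. Coding over blocks

We use the product-space LM bound of Csiszár and Narayan [5] in the following form.

**Lemma 1.** *Fix $W,q,F$, a nonempty set $\mathcal D\subseteq\mathcal X^k$, weights $w:\mathcal D\to(0,\infty)$, and $s\ge0$. For $\mathbf x\in\mathcal D$ define*
$$\log\gamma(\mathbf x)=\mathbb E\log\frac{w(\mathbf x)e^{sq(\mathbf x,\mathbf Z)}}{\sum_{\mathbf x'\in\mathcal D}w(\mathbf x')e^{sq(\mathbf x',\mathbf Z)}},\qquad\mathbf Z\sim(WF)^k(\cdot|\mathbf x).\tag{3}$$
*Then*
$$C_q^{pre}(W)\ge C_q(WF)\ge\frac1k\log\sum_{\mathbf x\in\mathcal D}\gamma(\mathbf x).\tag{4}$$
*For $k=1$, the right side is also a lower bound on $R^{pre}_{LM,q}(W)$.*

*Proof.* Apply (1) to $(WF)^k$, with $P$ proportional to $\gamma$ on $\mathcal D$ and $Pe^r=w$. The expectation equals $\sum_{\mathbf x}P(\mathbf x)\log(\gamma(\mathbf x)/P(\mathbf x))=\log\sum_{\mathbf x}\gamma(\mathbf x)$. Block lengths not divisible by $k$ are handled by padding with a fixed symbol. ∎

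Now consider the example. An output string accepts a word if it accepts the label in every coordinate, that is, if their metric is zero. If $\mathbf Z$ accepts $\mathbf x$, then as $s\to\infty$ the fraction in (3) tends to
$$\frac{w(\mathbf x)}{\sum_{\mathbf x'\in\mathcal D\text{ accepted by }\mathbf Z}w(\mathbf x')}.\tag{5}$$

Call a list of words a *chain* if the channel output of each word accepts that word and rejects all earlier ones. The following are chains of single input symbols:
$$\begin{aligned}\mathcal A&:\ (100,[100]),\ (010,[010]),\ (001,[001]);\\ \mathcal B&:\ (h_1,b_1),\ (e_1,a_1),\ (e_2,b_2),\ (e_3,b_3).\end{aligned}$$
Together they form a chain of seven symbols whose outputs are unaffected by $F_\lambda$. Give its $j$th symbol the weight $\eta^j$. As $\eta\to0$, each fraction (5) tends to one. Hence
$$R^{pre}_{LM,q}(W_0)\ge\log7,\qquad C_q(W_0F_\lambda)\ge\log7\quad(0\le\lambda\le1).\tag{6}$$

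### B. Fifty words of length two

The gain over (6) comes from the following table.

| Line | Labels | Output | Earlier lines whose second label is accepted |
|---|---|---|---|
| 1 | $(011,e_1)$ | $([110],b_1)$ | none |
| 2 | $(101,e_2)$ | $([100],a_2)$ | none |
| 3 | $(110,e_3)$ | $([100],a_3)$ | none |
| 4 | $(111,e_4)$ | $([100],b_1)$ | 1 |
| 5 | $(010,h_2)$ | $([110],a_3)$ | 3 |
| 6 | $(001,h_3)$ | $([101],a_2)$ | 2 |
| 7 | $(100,h_1)$ | $([111],c)$ | 1, 2, 3 |
| 8 | $(100,e_1)$ | $([100],a_1)$ | 1, 5, 6 |
| 9 | $(010,e_2)$ | $([010],a_2)$ | 2, 6, 7 |
| 10 | $(001,e_3)$ | $([001],a_3)$ | 3, 5, 7 |
| 11 | $(010,e_1)$ | $([011],b_1)$ | 1, 4, 7, 8 |
| 12 | $(001,e_2)$ | $([101],b_2)$ | 2, 4, 5, 9 |
| 13 | $(100,e_3)$ | $([110],b_3)$ | 3, 4, 6, 10 |

The output on each line accepts the labels on that line and rejects those on every earlier line. To verify the rejections, it suffices to check that $u\cdot v=0$, where $[v]$ is the first output symbol and $u$ is the first label of a line listed in the last column.

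Every line except line 7 specifies a word in $\mathcal X^2$. The *mirror image* of a word is obtained by exchanging its two coordinates. Let $\mathcal D$ consist of three groups:

1. The words on lines 1–6, followed by their mirror images in the same order.
2. The words $\mathbf x_A$, $\mathbf x_B$ and $\mathbf x_\star$, which consist of two copies of $(100,[100])$, of $(h_1,b_1)$ and of $(\star,[111])$, respectively.
3. The words on lines 8–13, their mirror images in the same order, the 8 words of $\mathcal A^2\setminus\{\mathbf x_A\}$, and the 15 words of $\mathcal B^2\setminus\{\mathbf x_B\}$. The last two sets are ordered lexicographically.

Assign the levels $1,\dots,12$ to group 1, the common level $13$ to group 2, and the levels $14,\dots,48$ to group 3. Only the output of $\mathbf x_\star$ is affected by $F_\lambda$.

**Lemma 2.** *For each of the 47 words outside group 2, its output accepts that word and rejects all words of lower level. The possible outputs of the words in group 2 reject all of group 1, and act on group 2 as follows.*

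| Word sent | Output of $F_\lambda$ | Probability | Words accepted in group 2 |
|---|---|---|---|
| $\mathbf x_A$ | $([100],[100])$ | $1$ | $\mathbf x_A,\mathbf x_\star$ |
| $\mathbf x_B$ | $(b_1,b_1)$ | $1$ | $\mathbf x_B,\mathbf x_\star$ |
| $\mathbf x_\star$ | $([111],[111])$ | $(1-\lambda)^2$ | $\mathbf x_A,\mathbf x_\star$ |
| $\mathbf x_\star$ | $(c,c)$ | $\lambda^2$ | $\mathbf x_B,\mathbf x_\star$ |
| $\mathbf x_\star$ | $([111],c)$ or $(c,[111])$ | $2\lambda(1-\lambda)$ | $\mathbf x_\star$ |

*Proof.* Every output pair, and every word other than $\mathbf x_\star$, is of kind AB, BA, AA or BB according to the parts containing its coordinates. An output pair rejects all words of the other three kinds.

Within the kinds AB and BA, the words form chains by the 13-line table. The lists $\mathcal A^2$ and $\mathcal B^2$ are also chains, because if $(i',j')$ precedes $(i,j)$ lexicographically, then $i'<i$ or $j'<j$. Their first words are $\mathbf x_A$ and $\mathbf x_B$.

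An output pair of kind AB, BA, AA or BB treats $\mathbf x_\star$ as it treats the labels of line 7, their mirror image, $\mathbf x_A$ or $\mathbf x_B$, respectively. Hence all outputs of group 3 reject $\mathbf x_\star$. This proves the first claim.

Output pairs of kind AA or BB reject group 1 because the kinds differ. The pairs $([111],c)$ and $(c,[111])$ reject it by line 7. The last column follows directly from the acceptance rules. ∎

Fix $p\in(0,1)$. Give each word outside group 2 the weight $\eta^j$, where $j$ is its level, and set
$$w(\mathbf x_A)=w(\mathbf x_B)=(1-p)\eta^{13},\qquad w(\mathbf x_\star)=p\,\eta^{13}.$$
Let $s\to\infty$ and then $\eta\to0$. Words of higher level than the transmitted word drop out of (5). By Lemma 2, $\gamma\to1$ for the 47 words outside group 2, while
$$\gamma(\mathbf x_A),\ \gamma(\mathbf x_B)\to1-p,\qquad\gamma(\mathbf x_\star)\to p^{\lambda^2+(1-\lambda)^2}.$$
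Lemma 1 therefore gives
$$C_q(W_0F_\lambda)\ge\frac12\log\Big(49-2p+p^{\,1-2\lambda(1-\lambda)}\Big).\tag{7}$$
For $\lambda=\frac12$ and $p=\frac1{16}$, the right side is $\frac12\log(49+\frac18)$.

This value is a limit of LM rates of a product channel, so every smaller rate is achieved with a positive error exponent. In contrast, the exponent in [1, Theorem 2] is zero at all rates above $R^{pre}_{LM,q}(W_0)$.

### C. Superposition coding

The refinement in [1, Section IV-B] applies [6, Theorem 7] to the channel $V=WF$. For a fixed distribution $Q_{UX}$, the total rate in that theorem is nondecreasing in each satellite rate $R_{1,u}$. Setting $R_{1,u}$ to its largest allowed value, $I_{LM}(Q_{X|U=u},V)$, gives
$$R_{SC}(Q_{UX},V)=\min_{\tilde P}\Big[I_{\tilde P}(U;Z)+\sum_uQ_U(u)\max\big\{I_{\tilde P}(X;Z|U=u),\,I_{LM}(Q_{X|U=u},V)\big\}\Big].\tag{8}$$
The minimum is over $\tilde P_{UXZ}$ with the same $(U,X)$ and $Z$ marginals as $Q_{UX}\times V$ and at least as large an expected metric. The rate $R^{pre}_{SC,q}(W)$ is the supremum of (8) over $Q_{UX}$ and $F$.

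**Lemma 3.** *For all $W$ and $q$, $\;R^{pre}_{LM,q}(W)\le R^{pre}_{SC,q}(W)\le C_q^{det}(W)$.*

*Proof.* A constant $U$ gives the first inequality. For the second, we extend the convexity argument of [1, Theorem 3].

By (1), $I_{LM}$ is convex in $V$. Since $\tilde P_{UX}$ is fixed, the mutual informations in (8) are convex in $\tilde P$. The objective is thus jointly convex in $(\tilde P,V)$ and the constraints are linear, so the minimum is convex in $V$. Every $F$ is a convex combination of deterministic functions. Hence
$$R_{SC}(Q_{UX},WF)\le\max_fR_{SC}(Q_{UX},Wf)\le C_q^{det}(W).\qquad∎$$

## V. An Upper Bound for Deterministic Pre-Processing

In this section we bound the number of messages that the decoder can ever output. An absolute value on a field is *non-Archimedean* if $|g+g'|\le\max\{|g|,|g'|\}$. The next lemma applies the determinant argument of [12, Proposition 4.1] to Kronecker powers.

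**Lemma 4.** *Let $q$ be any metric, $\mathcal X_0\subseteq\mathcal X$ and $\mathcal Y_0\subseteq\mathcal Y$. Suppose a matrix $G$ of rank at most $d$ over a non-Archimedean field satisfies $|G(x,z)|=e^{q(x,z)}$ on $\mathcal X_0\times\mathcal Y_0$. Then, for any codebook in $\mathcal X_0^n$, at most $d^n$ decision regions meet $\mathcal Y_0^n$.*

*Proof.* Suppose $\mathbf z_m\in\mathcal Y_0^n$ lies in the decision region of $m$ for $m=1,\dots,L$. Define the $L\times L$ matrix
$$N(m',m)=\prod_{i=1}^nG(x_{m',i},z_{m,i}).$$
Since $|N(m',m)|=e^{q(\mathbf x_{m'},\mathbf z_m)}$, each diagonal entry has the strictly largest absolute value in its column. The diagonal term of $\det N$ thus has a larger absolute value than every other term, and hence than their sum. So $\det N\ne0$. As $N$ is a submatrix of $G^{\otimes n}$, we get $L\le d^n$. ∎

For the example, the field depends on which output symbol is missing.

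**Lemma 5.** *In the example, for every $z_0\in\mathcal Y$ there are an infinite field $\mathbb K$ and vectors $\phi(\ell),\psi(z)\in\mathbb K^7$, for $\ell\in\mathcal L$ and $z\ne z_0$, such that*
$$\phi(\ell)\cdot\psi(z)\ne0\iff z\text{ accepts }\ell.\tag{9}$$

The proof uses characteristic zero when $z_0$ is in part A, and characteristic two when it is in part B. See Appendix A.

Let $f$ be deterministic. Since $W_0$ produces only 13 symbols, $f(Y)$ never equals some $z_0\in\mathcal Y$. Take the vectors of Lemma 5 for this $z_0$. Each $\psi(z)$ is nonzero, because each symbol accepts some label. As $\mathbb K$ is infinite, there is a $\xi\in\mathbb K^7$ with $\xi\cdot\psi(z)\ne0$ for all $z\ne z_0$.

Equip the rational function field $\mathbb K(t)$ with $|g|=e^{-\operatorname{ord}(g)}$, where $\operatorname{ord}$ is the order of vanishing at $t=0$. Define
$$G\big((\ell,y),z\big)=(\phi(\ell)+t\xi)\cdot\psi(z),\qquad z\ne z_0.$$
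This matrix has rank at most 7. An entry has absolute value $1$ if $z$ accepts $\ell$, and $e^{-1}$ otherwise. By Lemma 4, at most $7^n$ messages can be decoded correctly, so
$$P_e(W_0,\mathcal C_n,q,f)\ge1-7^n/M_n.\tag{10}$$

## VI. A Limit on the Benefit of Randomization

This section shows that randomization cannot close a gap to the Shannon capacity.

**Theorem 2.** *For every DMC $W$ and metric $q$,*
$$C(W)-C_q^{pre}(W)\ \ge\ \frac{C(W)-C_q^{det}(W)}{|\mathcal Y|}.$$
*In particular, $C_q^{pre}(W)=C(W)$ if and only if $C_q^{det}(W)=C(W)$.*

The theorem follows from the next lemma, which is proved in Appendix B by a genie argument in the spirit of [9].

**Lemma 6.** *Let $0<\alpha<1$ and $V_n=\alpha Wf_n+(1-\alpha)V_n'$, where $f_n:\mathcal Y\to\mathcal Y$ is deterministic and $V_n'$ is a channel with $C(V_n')\le\Gamma$. Suppose codebooks of length $n$ with $M_n\ge e^{nR}$ have vanishing $q$-decoding error over $V_n$. Then*
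$$R\le\alpha C_q^{det}(W)+(1-\alpha)\Gamma.$$

*Proof of Theorem 2.* Let $R$ be achieved with symbolwise functions $F^{(n)}$, and put $\alpha=1/|\mathcal Y|$. Let $f_n(y)$ be a most likely value of $F^{(n)}(\cdot|y)$. Its probability is at least $\alpha$, so $F^{(n)}=\alpha f_n+(1-\alpha)\tilde F^{(n)}$ for some channel $\tilde F^{(n)}$. By data processing, $C(W\tilde F^{(n)})\le C(W)$. Lemma 6 with $\Gamma=C(W)$ gives the inequality. The last claim follows since $C_q^{det}(W)\le C_q^{pre}(W)\le C(W)$. ∎

## VII. A Vectorwise Pre-Processing Function

A vectorwise function maps $\mathcal Y^n$ to $\mathcal Y^n$, possibly at random, and may depend on the codebook. Denote the resulting capacity by $C_q^{pre,vec}(W)$. By [1, Theorem 5], it suffices to decode the message and map it to a point of its decision region. We determine the metrics for which this never loses rate.

**Definition 2.** A set $S\subseteq\mathcal X$ is *$q$-independent* if there is a one-to-one map $\pi:S\to\mathcal Y$ such that, for every permutation $\sigma$ of $S$ other than the identity,
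$$\sum_{x\in S}q(x,\pi(x))>\sum_{x\in S}q(\sigma(x),\pi(x)).\tag{11}$$

In the language of [12], the restriction of $-q$ to $S\times\mathcal Y$ has tropical rank $|S|$.

**Theorem 3.** *A metric $q$ satisfies $C_q^{pre,vec}(W)=C(W)$ for every channel $W$ from $\mathcal X$ to $\mathcal Y$ if and only if every $S\subseteq\mathcal X$ with $|S|\le|\mathcal Y|$ is $q$-independent. This condition holds for all $q$ outside a finite union of hyperplanes.*

Sufficiency follows by using constant composition codes, and necessity follows from Lemma 4. See Appendix D.

## VIII. Conclusion

Deterministic symbolwise functions maximize both the LM rate and the superposition coding rate, but they do not always achieve the mismatch capacity with pre-processing. In our example, replacing one output symbol by another with any probability strictly between zero and one beats every deterministic function. Randomization is not needed to attain the Shannon capacity when that is possible, and vectorwise pre-processing attains it for almost every metric.

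We have not determined $C_q^{pre}(W_0)$ exactly. We also leave open whether $C_q^{pre}-C_q^{det}$ can be arbitrarily large, and whether it can be positive for a binary input alphabet.

## Appendix

### A. Proof of Lemma 5

Say that vectors *represent* a part if they satisfy (9) for its labels and its output symbols other than $z_0$. It suffices to represent part A in $\mathbb K^3$ and part B in $\mathbb K^4$ over the same field. We then place the two parts in complementary coordinates of $\mathbb K^7$ and set $\phi(\star)=\phi(100)+\phi(h_1)$.

For part B, identify labels and symbols with the following integer vectors. Let $e_1,\dots,e_4$ be the unit vectors, and set
$$\begin{gathered}h_1=(0,1,1,1),\quad h_2=(1,0,1,1),\quad h_3=(1,1,0,1),\\ a_j=e_j,\qquad b_j=e_j-e_4,\qquad c=(-1,1,1,0).\end{gathered}\tag{12}$$
Then $h_i\cdot a_j=\mathbb 1\{i\ne j\}$ and $h_i\cdot b_j=-\mathbb 1\{i=j\}$, and the products of $c$ with $h_1,h_2,h_3$ are $2,0,0$. The products with the $e_i$ are read off from the coordinates. Thus (12) represents all of part B over $\mathbb Q$.

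*Case 1: $z_0$ is in part A.* Take $\mathbb K=\mathbb Q$ and use (12) for part B. For invertible $g$ over $\mathbb F_2$, the map $(u,v)\mapsto(gu,g^{-\mathsf T}v)$ preserves $u\cdot v$. These maps act transitively on the nonzero $v$, so in representing part A we may assume $z_0=[111]$.

Regard each label $u$ as a zero-one vector in $\mathbb Q^3$. If $v$ has weight one, let $\psi([v])=v$. If $v$ has weight two, obtain $\psi([v])$ by changing one of its ones to $-1$. The product is then $u_i$ or $u_i-u_j$, which is nonzero exactly when $u\cdot v=1$ in $\mathbb F_2$.

*Case 2: $z_0$ is in part B.* Take $\mathbb K=\mathbb F_2(\tau)$, with $\tau$ an indeterminate. Part A is represented by its defining vectors. For part B, reduce (12) modulo 2. All products with $a_j$ and $b_j$ were $0$ or $\pm1$, so this settles $z_0=c$. For the other symbols, make the following two replacements.

| $z_0$ | New label vector | New $c$ | Products of $c$ with $h_1,h_2,h_3$ |
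|---|---|---|---|
| $a_1$ | $h_1=(\tau,1,1,1)$ | $(1,1,1,0)$ | $\tau,\ 0,\ 0$ |
| $a_2$ | $h_2=(1,\tau,1,1)$ | $(1,1,1+\tau,0)$ | $\tau,\ 0,\ 0$ |
| $b_1$ | $h_2=(\tau,0,1,1)$ | $(1,1,\tau,0)$ | $1+\tau,\ 0,\ 0$ |
| $b_2$ | $h_1=(0,\tau,1,1)$ | $(1,1,1,0)$ | $1+\tau,\ 0,\ 0$ |

In each line, the new $c$ has a nonzero product with exactly $e_1,e_2,e_3,h_1$. The label vector changes only in coordinate $j$, where $z_0\in\{a_j,b_j\}$. Apart from $c$, this affects only its products with $a_j$ and $b_j$. One of these two symbols is deleted. The product with the other changes from $1$ to $\tau$ or $1+\tau$, and so remains nonzero. The cases $a_3$ and $b_3$ follow by exchanging the indices 2 and 3. ∎

### B. Proof of Lemma 6

Let the error probabilities be at most $\epsilon_n$, where $0<\epsilon_n\to0$. Repeated codewords always cause errors, so $M_n\le2|\mathcal X|^n$ for large $n$.

Realize $V_n$ by choosing independently at each position between $Wf_n$ and $V_n'$. Let $S$ be the set of positions where $Wf_n$ is used. By Chebyshev's inequality, $\big||S|-\alpha n\big|\le n^{2/3}$ with probability at least $1/2$. We may therefore fix such a set $S$ for which the conditional error probability is at most $2\epsilon_n$.

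Let $J$ be the message and $\mathbf Z'$ the output outside $S$. Let $T$ be the joint type of $\mathbf Z'$ and the transmitted symbols outside $S$. Let $\Lambda$ be the list of messages whose symbols outside $S$ have joint type $T$ with $\mathbf Z'$.

All messages in $\Lambda$ give $\mathbf Z'$ the same likelihood, so $J$ is uniform on $\Lambda$ given $(\mathbf Z',T)$. Consequently,
$$\mathbb E\log|\Lambda|=H(J|\mathbf Z',T)\ge nR-(n-|S|)\Gamma-|\mathcal X||\mathcal Y|\log(n+1).\tag{13}$$

Restrict the codewords in $\Lambda$ to $S$, and let $\epsilon(\Lambda)$ be the error probability of this code over $Wf_n$. All messages in $\Lambda$ have the same metric outside $S$. An error in the restricted code therefore implies an error in the original code. Given $J$, the output on $S$ is independent of $(\mathbf Z',T)$. Hence $\mathbb E\,\epsilon(\Lambda)\le2\epsilon_n$.

By Markov's inequality, $\epsilon(\Lambda)>\sqrt{2\epsilon_n}$ with probability at most $\sqrt{2\epsilon_n}$. Since $\log M_n=O(n)$, this event contributes $o(n)$ to the expectation in (13). Thus some list satisfies
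$$\epsilon(\Lambda)\le\sqrt{2\epsilon_n},\qquad\log|\Lambda|\ge n\big(R-(1-\alpha)\Gamma\big)-o(n).$$

For each large length $n'$, choose the largest $n$ with $\alpha n+n^{2/3}\le n'$, and pad this restricted code to length $n'$ with a fixed symbol. Padding does not change the error probability, and $n'/n\to\alpha$. Therefore $C_q^{det}(W)\ge(R-(1-\alpha)\Gamma)/\alpha$. ∎

### C. Proof of Theorem 1

(a) The error bound is (10), and it implies $C_q^{det}(W_0)\le\log7$. The equalities follow from (6) and Lemma 3.

(b) Take $\lambda=\frac12$ and $p=\frac1{16}$ in (7).

(c) The functions $F_0$ and $F_1$ are deterministic, so (6) and (10) give the values at the endpoints. For $0<\lambda<1$, the exponent $1-2\lambda(1-\lambda)$ is less than one, so (7) exceeds $\log7$ for small $p$. Quasi-convexity fails because $W_0F_\lambda=(1-\lambda)W_0F_0+\lambda W_0F_1$.

(d) By Section IV-B, there are fixed $s$, $w$ and $\kappa>0$ for which the right side of (4), with $W=W_0$ and $F=F_{1/2}$, is at least $\log7+2\kappa$. For fixed $s$ and $w$, this expression is continuous in $W$. Hence $C_q^{pre}(W)\ge\log7+\kappa$ for all sufficiently small $\delta$, uniformly in $W'$.

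For $0<\delta<1$, apply Lemma 6 to $Wf_n=(1-\delta)W_0f_n+\delta W'f_n$ with $\Gamma=\log14$. This gives
$$C_q^{det}(W)\le(1-\delta)\log7+\delta\log14=\log7+\delta\log2,$$
which is less than $\log7+\kappa$ for small $\delta$. The case $\delta=0$ follows from (a) and (b). ∎

### D. Proof of Theorem 3

*Sufficiency.* Every DMC has a capacity-achieving input distribution whose support $S$ has at most $|\mathcal Y|$ elements [17, Section 4.5]. Every rate below $C(W)$ is therefore achieved under maximum likelihood decoding by constant composition codes over $S$ with distinct codewords. Take $\pi$ as in Definition 2. Let the pre-processor find the most likely codeword and apply $\pi$ to each of its symbols.

Consider two distinct codewords $\mathbf x,\mathbf x'$. The arcs $x_i\to x_i'$ with $x_i\ne x_i'$ form a nonempty directed multigraph on $S$. Since the compositions agree, each vertex has equal in-degree and out-degree, so the arcs split into simple cycles. Applying (11) to each cycle and summing gives
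$$q(\mathbf x,\pi(\mathbf x))>q(\mathbf x',\pi(\mathbf x)).$$
The $q$-decoder thus reproduces the maximum likelihood decision, and $C_q^{pre,vec}(W)=C(W)$.

*Necessity.* Suppose $S$ is not $q$-independent and $d=|S|\le|\mathcal Y|$. Then $d\ge2$. By [12, Theorems 3.3 and 5.5], a real matrix with $d$ rows and tropical rank less than $d$ is the matrix of orders of a matrix of rank at most $d-1$ over a field of power series with real exponents. Applied to $-q$, this supplies the matrix $G$ of Lemma 4 on $S\times\mathcal Y$, with rank at most $d-1$.

Identify $S$ with a subset of $\mathcal Y$. Let $W$ be noiseless on $S$, and let every other input produce a uniform output on $S$. Then $C(W)=\log d$. Suppose that codes with vectorwise pre-processing have vanishing error and rates tending to $\log d$. Messages with empty decision regions form a vanishing fraction, and we remove them.

Let $\mathbf X$ be a uniformly chosen codeword, and let $\beta_n$ be the expected fraction of its symbols outside $S$. Since $I(\mathbf X;\mathbf Y)\le n(1-\beta_n)\log d$, Fano's inequality gives $\beta_n\to0$. Form $\mathbf X^\circ$ by replacing every symbol of $\mathbf X$ that lies in $S$ with a blank. With $H_b$ the binary entropy function,
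$$H(\mathbf X^\circ)\le n\big(H_b(\beta_n)+\beta_n\log|\mathcal X|\big)=o(n).$$
Codewords with the same $\mathbf X^\circ$ differ only in the blank positions. Their restrictions to those positions form a code over $S$ with nonempty decision regions. By Lemma 4, there are at most $(d-1)^n$ of them. Hence $H(\mathbf X)\le n\log(d-1)+o(n)$, a contradiction.

*Almost every metric.* For each $S$ with $|S|\le|\mathcal Y|$, fix a subset of $\mathcal Y$ of the same size. As $\pi$ ranges over the bijections from $S$ to this subset, the sums $\sum_xq(x,\pi(x))$ are distinct linear forms in $q$. Outside finitely many hyperplanes they take distinct values, and the maximizing $\pi$ satisfies (11). ∎
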